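\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{An Elementary Proof of the Wasserstein Bound for\\
Noisy LMC-SPSA via Hamiltonian Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
LMC-SPSA is a Langevin Monte Carlo method that replaces each gradient by an
estimate built from two noisy function values. Li and Spall bounded its
finite-sample error in the 2-Wasserstein distance by comparison with the
Langevin diffusion. We give a short, self-contained proof of their theorem that
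uses no stochastic calculus. A Langevin step of size $h$ is the second-order
Taylor polynomial of a Hamiltonian trajectory at time $\sqrt{2h}$, and this
trajectory preserves the target distribution. The discretization error and the
finite-difference error are therefore both third-order Taylor remainders. The
proof covers the same assumptions and the same range of stepsizes, has the same
contraction factor, and lowers three of the four constants. The oracle
complexity and the $O(k^{-1/3})$ rate under shrinking schedules follow in a few
lines.
\end{abstract}

\section{Introduction}
Markov chain Monte Carlo is the standard way to sample from a density
$\pi\propto e^{-f}$ on $\R^p$ that is known only up to a constant. When
$\nabla f$ can be computed, two common choices are \emph{Langevin Monte Carlo
(LMC)} and \emph{Hamiltonian Monte Carlo (HMC)}~\cite{neal11}. When only noisy
values of $f$ are available, the gradient must be estimated, and
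\emph{simultaneous perturbation stochastic approximation (SPSA)}~\cite{spall92}
does so with two evaluations in any dimension. Sun and Spall~\cite{sun23}
combined SPSA with LMC. Li and Spall~\cite{li26} treated noisy measurements.
Their main result~\cite[Theorem~1]{li26} is a finite-sample bound in the
Wasserstein distance $W_2$, and its proof rests on the analysis of LMC with
inaccurate gradients by Dalalyan and Karagulyan~\cite{dk19}.

Several other analyses of LMC are known. Durmus, Majewski and
Miasojedow~\cite{dmm19} use gradient flows in Wasserstein space. Dalalyan and
Karagulyan~\cite{dk26} give a short refinement of the coupling with the Langevin
diffusion. Pedrotti and Whalley~\cite{pw26} combine this coupling with a Poisson
equation to obtain a bias of first order in the stepsize, and Xiong and
Rao~\cite{xr26} obtain that order under sub-Gaussian gradient noise. These works
aim at sharper discretization errors, for smaller stepsizes and under different
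oracle models. Our aim is a simpler proof of the bound in~\cite{li26}.

We take our main tool from the HMC literature. It is classical that an LMC step
is a single leapfrog step of HMC; see Neal~\cite{neal11}. Comparison with an
exact Hamiltonian trajectory started in equilibrium is an established way to
bound the bias of unadjusted HMC; see Durmus and Eberle~\cite{de24} and Chen et
al.~\cite{chen26}, and Gouraud et al.~\cite{gouraud22} for related Wasserstein
bounds. Lemma~\ref{lem:flow} below is the one-step case of this comparison, and
we claim no novelty for the idea. Our point is that this case needs only
Taylor's formula and can replace all of the diffusion estimates used
in~\cite{li26}.

The contributions are as follows:
\begin{itemize}
\item We prove \cite[Theorem~1]{li26} in full, with smaller constants
(Section~\ref{sec:proof}). Beyond calculus and elementary probability, the proof
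uses only Liouville's theorem on volume preservation and the existence of an
optimal coupling.
\item We remove the cross-term estimate and the auxiliary recursion lemma of the
earlier proof by applying the triangle inequality before squaring.
\item We recover the oracle complexity and the convergence guarantees for
shrinking schedules of~\cite{li26} from the same one-step estimate.
\end{itemize}

\section{Preliminaries \& Baseline Proof}
\label{sec:baseline}

\paragraph{The LMC-SPSA algorithm.}
Given stepsizes $h_k>0$ and perturbation magnitudes $c_k>0$, the iterates are
\begin{align}
X_{k+1}&=X_k-h_k\widehat G_k+\sqrt{2h_k}\,\xi_k,\label{eq:update}\\
\widehat G_k&=\frac{f(X_k+c_k\Delta_k)-f(X_k-c_k\Delta_k)+\eta_k}{2c_k}\,\Delta_k .
\label{eq:spsa}
\end{align}
Here $\xi_k\sim N(0,I_p)$ and $\Delta_k$, which is uniform on $\{\pm1\}^p$, are
drawn afresh at each step, independently of $X_k$. The vector $\Delta_k$ equals
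its entrywise inverse, so \eqref{eq:spsa} is the usual SPSA estimate. The scalar
$\eta_k=\zeta_k^{(+)}-\zeta_k^{(-)}$ is the difference of the two measurement
errors. We write $\nu_k$ for the law of $X_k$.

\paragraph{The bound of Li and Spall.}
Under Assumptions A1--A5 below, with $h_k\equiv h\le 2/(m+M)$ and $c_k\equiv c$,
\cite[Theorem~1]{li26} states that for all $K\ge1$,
\begin{equation}\label{eq:LS}
\begin{split}
W_2(\nu_K,\pi)\le{}&(1-mh)^KW_2(\nu_0,\pi)
+\frac{7\sqrt2\,M}{6m}\sqrt{hp}+\frac{M_3}{3m}c^2p^2\\
&+\sqrt{\frac{2(p-1)h}{m}}\,M_1+\sqrt{\frac{hp}{2m}}\,\frac{\delta}{c}.
\end{split}
\end{equation}

\paragraph{The diffusion proof.}
Both proofs bound the SPSA error and use the contraction of the gradient step.
Table~\ref{tab:compare} lists the other ingredients of the proof
in~\cite{li26} and what takes their place here. One can also reach a bound of
the form \eqref{eq:LS} by inserting the bias and variance of $\widehat G_k$
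into~\cite[Theorem~4]{dk19}. This is the shortest earlier route that we know,
but the first four ingredients in the table then reappear in the proof of the
cited theorem.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs, including those imported by citation.}
\label{tab:compare}
\begin{tabular}{@{}ll@{}}
\toprule
Diffusion proof \cite{li26,dk19} & Proof in Section~\ref{sec:proof}\\
\midrule
Existence and invariant law of the Langevin diffusion & Conservation of energy and volume\\
Moment bound $\int\|\nabla f\|_2^2\,d\pi\le Mp$ & Not needed\\
Increments of $\nabla f$ along the diffusion & Taylor's formula\\
Lemma on $x_{k+1}^2\le((1-A)x_k+C)^2+B^2$ & Direct induction\\
Cross term between two parts of the SPSA error & Not needed\\
\bottomrule
\end{tabular}
\end{table}

\section{Wasserstein Bound and Oracle Complexity for a Constant Stepsize}

\subsection{Notation and Assumptions}
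For a random vector $U$, let $\|U\|_{L_2}=(\E\|U\|_2^2)^{1/2}$. The distance
$W_2(\mu,\nu)$ is the infimum of $\|U-V\|_{L_2}$ over all couplings of
$U\sim\mu$ and $V\sim\nu$, and the infimum is
attained~\cite[Theorem~4.1]{villani09}. We abbreviate $w_k=W_2(\nu_k,\pi)$. The
assumptions are taken from~\cite{li26}.

\medskip
\noindent\textbf{Assumption A1.} The function $f$ is $m$-strongly convex, with $m>0$.

\smallskip
\noindent\textbf{Assumption A2.} The gradient $\nabla f$ is $M$-Lipschitz.

\smallskip
\noindent\textbf{Assumption A3.} The function $f$ is $C^3$, and for some $M_3>0$
we have $|\nabla^3f(x)[u,v,w]|\le M_3$ for all $x$ and all unit vectors $u,v,w$.

\smallskip
\noindent\textbf{Assumption A4.} For every $k\ge0$, $\|\nabla f(X_k)\|_{L_2}\le M_1$.

\smallskip
\noindent\textbf{Assumption A5.} With $\mathcal F_k$ the history preceding the
two evaluations of step $k$,
\[
\E[\eta_k\mid\mathcal F_k,\Delta_k]=0,\qquad
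\E[\eta_k^2\mid\mathcal F_k,\Delta_k]\le2\delta^2 .
\]

\emph{Remark on the assumptions.} In~\cite{li26}, A5 also requires $\eta_k$ and
$\xi_k$ to be independent given $(\mathcal F_k,\Delta_k)$. Our theorems do not
need this. By A1--A3, $mI_p\preceq\nabla^2f\preceq MI_p$. By A1, $\pi$ has a
finite second moment and $m\|x-x^*\|_2\le\|\nabla f(x)\|_2$, where $x^*$
minimizes $f$. Hence A4 makes every $X_k$ square integrable and every $w_k$
finite.

\subsection{Proof of the Finite-Sample Bound}
\label{sec:proof}
Write $h=h_k$ and $c=c_k$, and set
\begin{equation}\label{eq:constants}
\sigma^2=(p-1)M_1^2+\frac{p\delta^2}{2c^2},\qquad
\beta=\frac{\sqrt2}{3}M\sqrt{hp}+\frac{M_3}{6}c^2p^2,\qquad
\Lambda=\frac{\beta}{m}+\sigma\sqrt{\frac hm}.
\end{equation}
We apply Taylor's formula
\begin{equation}\label{eq:taylor}
u(t)=u(0)+tu'(0)+\frac{t^2}{2}u''(0)+\int_0^t\frac{(t-s)^2}{2}\,u'''(s)\,ds
\end{equation}
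twice: to $f$ along a line (Lemma~\ref{lem:spsa}) and to a Hamiltonian
trajectory (Lemma~\ref{lem:flow}). The first application is the standard SPSA
calculation~\cite{spall92,li26}.

\begin{lemma}[Error of the SPSA estimate]\label{lem:spsa}
Under A3--A5, $\widehat G_k=\nabla f(X_k)+Z_k+r_k\Delta_k$, where
\[
\E[Z_k\mid X_k]=0,\qquad \|Z_k\|_{L_2}\le\sigma,\qquad
\|r_k\Delta_k\|_2\le M_3c^2p^2/6 .
\]
\end{lemma}

\begin{proof}
Let $g=\nabla f(X_k)$ and $u(t)=f(X_k+t\Delta_k)$. Since $\|\Delta_k\|_2=\sqrt p$,
A3 gives $|u'''|\le M_3p^{3/2}$. By \eqref{eq:taylor} at $t=\pm c$,
\[
\frac{u(c)-u(-c)}{2c}=\Delta_k^\top g+r_k,\qquad |r_k|\le M_3c^2p^{3/2}/6 .
\]
The decomposition therefore holds with $Z_k=S\Delta_k-g$, where
$S=\Delta_k^\top g+\eta_k/(2c)$. From $\E[\Delta_k\Delta_k^\top]=I_p$ and A5 we get
$\E[S\Delta_k\mid X_k]=g$ and $\E[S^2\mid X_k]\le\|g\|_2^2+\delta^2/(2c^2)$.
Thus $\E[Z_k\mid X_k]=0$, and
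$\E\|Z_k\|_2^2=p\,\E S^2-\E\|g\|_2^2\le\sigma^2$ by A4.
\end{proof}

\begin{lemma}[One Langevin step from the target]\label{lem:flow}
Under A1--A3, let $Y\sim\pi$ and $\xi\sim N(0,I_p)$ be independent, and let
$h>0$. There is a random vector $R$, a function of $(Y,\xi)$, such that
\[
Y-h\nabla f(Y)+\sqrt{2h}\,\xi+R\sim\pi,\qquad
\|R\|_{L_2}\le\frac{\sqrt2}{3}Mh\sqrt{hp}.
\]
\end{lemma}

\begin{proof}
Let $q$ solve Newton's equation
\[
q''=-\nabla f(q),\qquad q(0)=Y,\qquad q'(0)=\xi .
\]
The pair $(q,q')$ follows the vector field $(x,v)\mapsto(v,-\nabla f(x))$. This
field is $C^1$ and globally Lipschitz, so its flow is a diffeomorphism of
$\R^{2p}$ at every time. The field has zero divergence, so the flow preserves
Lebesgue measure (Liouville's theorem~\cite[Section~16]{arnold89}). The flow also
preserves $H(x,v)=f(x)+\|v\|_2^2/2$, because
$\frac{d}{dt}H(q,q')=\langle\nabla f(q)+q'',q'\rangle=0$. It therefore preserves
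the law with density proportional to $e^{-H}$, which is the law of $(Y,\xi)$.
Hence $q(t)\sim\pi$ and $q'(t)\sim N(0,I_p)$ for every $t$, and
\[
\|q'''(t)\|_{L_2}=\|\nabla^2f(q(t))\,q'(t)\|_{L_2}\le M\sqrt p .
\]
At $t=\sqrt{2h}$, formula \eqref{eq:taylor} reads
$q(t)=Y+\sqrt{2h}\,\xi-h\nabla f(Y)+R$, where $R$ is the integral remainder.
Minkowski's inequality gives $\|R\|_{L_2}\le M\sqrt p\,(2h)^{3/2}/6$, as claimed.
\end{proof}

\begin{theorem}[Finite-sample bound for a constant stepsize]\label{thm:main}
Assume A1--A5, and let $c_k\equiv c>0$ and $h_k\equiv h\in(0,2/(m+M)]$. Then
$w_K\le(1-mh)^Kw_0+\Lambda$ for every $K\ge0$. In particular,
\begin{equation}\label{eq:main}
\begin{split}
W_2(\nu_K,\pi)\le{}&(1-mh)^KW_2(\nu_0,\pi)
+\frac{\sqrt2\,M}{3m}\sqrt{hp}+\frac{M_3}{6m}c^2p^2\\
&+\sqrt{\frac{(p-1)h}{m}}\,M_1+\sqrt{\frac{hp}{2m}}\,\frac{\delta}{c},
\end{split}
\end{equation}
which implies \eqref{eq:LS} term by term.
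\end{theorem}

\begin{proof}
Let $\rho=1-mh\in[0,1)$ and $T(x)=x-h\nabla f(x)$. The Jacobian of $T$ is
symmetric with eigenvalues in $[1-Mh,1-mh]\subseteq[-\rho,\rho]$, so $T$ is
$\rho$-Lipschitz.

Fix $k$ and an optimal coupling of $\nu_k$ and $\pi$. Draw $Y$ from the
conditional law given $X_k$ under this coupling, using randomness independent of
the algorithm. Then $Y\sim\pi$ is independent of $\xi_k$,
$\|X_k-Y\|_{L_2}=w_k$, and $\E[Z_k\mid X_k,Y]=0$. By Lemma~\ref{lem:flow},
$Y^+=T(Y)+\sqrt{2h}\,\xi_k+R$ has law $\pi$. By \eqref{eq:update} and
Lemma~\ref{lem:spsa},
\begin{equation}\label{eq:difference}
X_{k+1}-Y^+=\bigl(T(X_k)-T(Y)\bigr)-hZ_k-\bigl(hr_k\Delta_k+R\bigr).
\end{equation}
The first two terms are orthogonal in $L_2$, and the third has $L_2$ norm at most
$h\beta$. The triangle inequality and Pythagoras' theorem give
\[
w_{k+1}\le\Phi(w_k),\qquad \Phi(w):=\sqrt{\rho^2w^2+h^2\sigma^2}+h\beta .
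\]

The function $\Phi$ is nondecreasing and $\rho$-Lipschitz on $[0,\infty)$. For
$\lambda=\sigma\sqrt{h/m}$ we have $h^2\sigma^2=(1-\rho)\lambda^2$, so
$\Phi(\lambda)\le\lambda+h\beta$. Since $\Lambda=\lambda+\beta/m$, every $x\ge0$
satisfies $\Phi(\Lambda+x)\le\lambda+h\beta+\rho(\beta/m+x)=\Lambda+\rho x$. Thus
\begin{equation}\label{eq:step}
w_k\le\Lambda+x\quad\Longrightarrow\quad w_{k+1}\le\Lambda+(1-mh)x
\qquad(x\ge0).
\end{equation}
Induction from $w_0\le\Lambda+w_0$ yields $w_K\le\Lambda+\rho^Kw_0$. Finally,
\eqref{eq:main} follows from $\sigma\le\sqrt{p-1}\,M_1+\sqrt{p/2}\,\delta/c$.
\end{proof}

This completes the proof of the main theorem. The rest of the paper derives the
related results of~\cite{li26}.

\paragraph{Remark.}
Li and Spall also record a squared one-step inequality and an unsimplified form
of \eqref{eq:LS}. These involve
\[
A=mh,\qquad B^2=2(p-1)h^2M_1^2+\frac{h^2p\delta^2}{2c^2},\qquad
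C=\frac{7\sqrt2}{6}Mh\sqrt{hp}+\frac{M_3}{3}hc^2p^2 .
\]
Both follow from \eqref{eq:difference} under their additional independence
condition, which makes the part $h\eta_k\Delta_k/(2c)$ of $hZ_k$ orthogonal to
everything else in \eqref{eq:difference}. With $y=h\sqrt{p-1}\,M_1$ and
$b=h\beta\le C/2$, and using $2by\le b^2+y^2$, we obtain
\[
w_{k+1}^2\le\Bigl(\sqrt{\rho^2w_k^2+y^2}+b\Bigr)^2+\frac{h^2p\delta^2}{2c^2}
\le(\rho w_k+C)^2+B^2 ,
\]
which is \cite[Lemma~2]{li26}. The function $\Psi(w)=\sqrt{(\rho w+C)^2+B^2}$ is
again nondecreasing and $\rho$-Lipschitz. For $d=B^2/(C+\sqrt A\,B)$ we have
$2Cd+Ad^2\ge B^2$, and hence $\Psi(C/A+d)\le C/A+d$. The same induction gives
their unsimplified bound $w_K\le\rho^Kw_0+C/A+d$.

\subsection{Oracle Complexity}

\begin{theorem}[Parameters for a prescribed accuracy]\label{thm:complexity}
In the setting of Theorem~\ref{thm:main}, let $\epsilon\in(0,1)$ and suppose that
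\[
c^2\le\frac{3m\epsilon}{2M_3p^2},\qquad
h\le\min\Bigl\{\frac{9m^2\epsilon^2}{32M^2p},\frac{m\epsilon^2}{16\sigma^2}\Bigr\},\qquad
N\ge\frac1{mh}\log\max\Bigl\{1,\frac{4w_0}{\epsilon}\Bigr\},
\]
where $1/0=\infty$. Then $W_2(\nu_N,\pi)\le\epsilon$. For fixed $m,M,M_3$, this
accuracy is reached with
\[
\widetilde{\mathcal O}\Bigl(\frac{(1+M_1^2)\,p}{\epsilon^2}
+\frac{\delta^2p^3}{\epsilon^3}\Bigr)
\]
function evaluations, where $\widetilde{\mathcal O}$ hides the logarithm in $N$.
\end{theorem}

\begin{proof}
Each of $(1-mh)^Nw_0$, $\sigma\sqrt{h/m}$ and the two summands of $\beta/m$ is at
most $\epsilon/4$. The largest admissible $c$ gives
$\sigma^2=(p-1)M_1^2+\delta^2M_3p^3/(3m\epsilon)$. Now take the largest admissible
$h$ and the smallest admissible $N$, and count $2N$ evaluations.
\end{proof}

The parameters in \cite[Theorem~2]{li26} satisfy these conditions, and the
complexity stated there is the case of bounded $M_1$. We keep $M_1$ visible
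because A4 allows it to depend on~$p$.

\section{Convergence with Shrinking Parameters}
The proof of \eqref{eq:step} involves a single iteration. It therefore holds for
variable parameters, with $h_k$ in place of $h$ and with $\Lambda_k$, the value
of \eqref{eq:constants} at $(h_k,c_k)$, in place of $\Lambda$.

\begin{theorem}[Convergence and rate under shrinking schedules]\label{thm:shrinking}
Assume A1--A5 and $0<h_k\le2/(m+M)$ for all $k$.
\begin{enumerate}
\item[(i)] If $\sum_kh_k=\infty$ and $h_k$, $c_k$ and $h_k/c_k^2$ tend to zero,
then $W_2(\nu_k,\pi)\to0$.
\item[(ii)] If $h_k=a/(k+k_0)$ and $c_k^2=\gamma h_k^{1/3}$ with $a>1/(3m)$,
$k_0\ge1$ and $\gamma>0$, then $W_2(\nu_k,\pi)\le D(k+k_0)^{-1/3}$ for a constant
$D$ independent of $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The conditions give $\Lambda_k\to0$. Fix $\epsilon>0$ and write
$z_+=\max\{z,0\}$. Once $\Lambda_k\le\epsilon$, we may apply \eqref{eq:step} with
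$x=\epsilon-\Lambda_k+(w_k-\epsilon)_+$ and obtain
\[
(w_{k+1}-\epsilon)_+\le(1-mh_k)(w_k-\epsilon)_+ .
\]
Since $\sum_kh_k=\infty$, it follows that $\limsup_kw_k\le\epsilon$.

(ii) Put $n=k+k_0$. Each of $\sqrt{h_k}$, $c_k^2$ and $\sqrt{h_k}/c_k$ is
$O(n^{-1/3})$, so $\Lambda_k\le Qn^{-1/3}$ for some constant $Q$. Since $ma>1/3$,
we can choose $D\ge\max\{Q,k_0^{1/3}w_0\}$ with $ma(D-Q)\ge D/3$. The claim holds
at $k=0$. If $w_k\le Dn^{-1/3}$, then \eqref{eq:step} with
$x=Dn^{-1/3}-\Lambda_k$ gives
\[
w_{k+1}\le Dn^{-1/3}-ma(D-Q)n^{-4/3}
\le D\Bigl(n^{-1/3}-\tfrac13n^{-4/3}\Bigr)\le D(n+1)^{-1/3},
\]
where the last step uses the convexity of $t\mapsto t^{-1/3}$.
\end{proof}

These are the convergence statements of \cite[Theorems~3 and~4]{li26}, whose
final inductions we have followed. There,
$\gamma=(9m\delta^2/(8M_3^2p^3))^{1/3}$ with $\delta>0$, which makes the
$c_k$-dependent terms of order $\delta^{2/3}p\,k^{-1/3}$. Part~(ii) also relaxes
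their requirement $a>2/(3m)$.

\section{Conclusion}
We proved the finite-sample Wasserstein bound of Li and Spall from two Taylor
expansions, one orthogonality relation and a scalar induction. The main saving
comes from the comparison process. A Hamiltonian trajectory is differentiable
and has a Gaussian velocity in equilibrium, so its third derivative is bounded
in one line. The constants for the discretization error, the finite-difference
error and the random-direction error decrease by factors of $7/2$, $2$ and
$\sqrt2$, respectively.

\textbf{Future work.} The orders in $h$, $c$ and $p$ are those of~\cite{li26},
and A4 remains a hypothesis, as it is there. It would be interesting to know
whether the Hamiltonian comparison also gives an elementary proof of the
first-order bias bound of~\cite{pw26}.

\end{document}
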